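# Measuring Diagnostic Test Performance from Networks of Imperfect Comparisons: Generic Identification by Two Spanning Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

A study that compares a diagnostic test with an imperfect reference generally confines its sensitivity and specificity only to a line segment. This paper asks what a collection of studies can reveal. Tests are the vertices of a graph, and each edge is a study of two tests in a population with unknown prevalence. I assume that one reference has known performance, and that every test is better than chance and performs identically across populations. Dependence between errors is unrestricted. For almost all prevalences and nondegenerate error distributions, a test is point identified if and only if it lies with the reference in a subgraph that has two edge-disjoint spanning trees. No pair of tests needs to be compared twice. The strength of identification is governed by $d$, the least number of studies whose removal destroys this property. Identification survives every failure of $b$ unknown studies exactly when $d>2b$. With $N$ participants per study and performance bounded away from chance, the best confidence sets have diameter of order $A/\sqrt N$, where $A$ is an explicit function of the prevalences. If prevalences have a bounded density that is bounded away from zero when they all lie in some interval, then $\Pr(A>T)$ is of order $T^{-d}$ up to logarithmic factors.

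KEYWORDS: Sensitivity, specificity, partial identification, weak identification, evidence networks

JEL classification codes: C14, I10

## 1 Introduction

Diagnostic tests are mostly evaluated against one another. A new assay is compared with an established one, later serves as the comparator for a third, and is compared with a fourth in a different clinic. Often none of these studies observes the true health status.

Obradović (2024) determines what one study can reveal. If the reference has known performance and dependence between the tests is unrestricted, the sharp identified set for sensitivity and specificity is a line segment. A single study can never establish that the new test is better than the reference in both dimensions. To bound prevalence, that paper then assumes that performance carries over to other populations. The same assumption links different studies to each other. This paper asks which collections of studies reduce the segments to points, and how reliably they do so.

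I first answer the identification question for studies of two tests each. I maintain that one reference has known performance, and that all tests are better than chance and perform identically across populations. In suitable coordinates, each study supplies one linear equation. For almost all prevalences and under a nondegeneracy condition, the graph of studies then determines whether the identified set of a test is a point, lies on a line, or has an interior. All tests are point identified exactly when the graph has two edge-disjoint spanning trees. Under conditional independence one tree suffices, so a second tree of studies can replace that assumption. For example, four tests compared once in each of the six pairs are generically point identified.

Generic identification is of limited use if prevalences often fall close to values at which it fails. My second main result determines how often that happens. An amplification factor $A_i$ governs the best attainable confidence set for test $i$, and bounds its sensitivity to small differences in performance across populations. When prevalences have a density that is bounded above, and bounded away from zero on a cube, the tail exponent of $A_i$ equals the number of studies that must be removed to lose identification of test $i$. The same integer determines how many entirely invalid studies the test can tolerate.

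### 1.1 Related Literature

Gart and Buck (1966) identify performance from a known reference and conditional independence. Hui and Walter (1980) replace knowledge of the reference by a second population, retaining conditional independence. Vacek (1985) shows the consequences of its failure, and Jones et al. (2010) examine identification of models with dependence through the rank of a Jacobian. Thibodeau (1981), Emerson et al. (2018), Obradović (2024), and Obradović and Ziegler (2026) study bounds from a single study. Network meta-analyses without a gold standard use parametric hierarchical models (Menten and Lesaffre 2015, Ma et al. 2018).

The simplest case of my identification result is not new. Repeating one comparison with a known reference at two prevalences gives an ecological regression (Goodman 1953, Cross and Manski 2002). Henry, Kitamura and Salanié (2014) use related variation in mixture weights. In a network, however, most studies may contain no test with known performance, so their prevalences are unknown.

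The linear system that I obtain is familiar in rigidity theory. Its generic rank is characterized by spanning trees in Tay (1984) and Whiteley (1988); see also Streinu and Theran (2010). That criterion is theirs, and I reprove the form that I need. To my knowledge, the reduction of the diagnostic problem to this system and the resulting classification of identified sets are new. So is Theorem 3, which passes from the rank of the system to its exact tail exponent. Its proof combines a discretization, as in the study of smallest singular values (Rudelson and Vershynin 2008), with a count over scales in the spirit of Weinberg (1960).

Section 2 studies identification, and Section 3 treats screened populations. Section 4 covers inference and weak identification. Section 5 gives a numerical illustration, and Section 6 concludes. Appendix A contains an auxiliary result and Appendix B the proofs.

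## 2 Identification

Let $y\in\{0,1\}$ be the health status. Binary tests $t_j$ are indexed by $V=\{0,1,\dots,n\}$, and test $0$ is the reference. The studies are the $M$ edges of a graph $G=(V,E)$, which may have parallel edges but no loops.

Study $e=(j,k)$ applies tests $j$ and $k$ to a population with distribution $P_e(t_j,t_k,y)$. It identifies only the table $P_e(t_j,t_k)$. Write $\pi_e=P_e(y=1)$ for its prevalence, $\pi=(\pi_e)_{e\in E}$, and $p_{ej}=P_e(t_j=1)$.

### 2.1 Assumptions

**Assumption 1 (Random Sampling).** Studies are independent, and study $e$ consists of $N$ i.i.d. draws from $P_e(t_j,t_k)$.

**Assumption 2 (Common Performance).** Test $j$ has the same sensitivity $\theta_1^j$ and specificity $\theta_0^j$ in every study that uses it. Its Youden index $J_j=\theta^j_1+\theta^j_0-1$ is positive. The reference performance $\theta^0=(s_1,s_0)$ is known.

This is the extrapolation assumption of Obradović (2024), applied across studies. It is strong, since performance may vary with the mix of patients. Sections 2.4 and 4.1 allow it to fail in two ways. It places no restriction on dependence given $y$, which may differ from study to study.

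**Assumption 3 (Interior Prevalence).** $0<\pi_e<1$ for all $e$.

**Assumption 4 (Nondegeneracy).** $\theta^j\in(0,1)^2$ for $j\ge1$. In each study there is a value of $y$ given which all four test outcomes have positive probability.

Assumption 4 describes the true distribution and is not imposed on competing explanations of the data. It is needed only for results that limit what can be learned. It permits a reference that is perfectly specific but imperfectly sensitive.

### 2.2 Identified Set

A *candidate* is a list $\vartheta=(\vartheta^0,\dots,\vartheta^n)$ of points in $[0,1]^2$ with $\vartheta^0=(s_1,s_0)$ and positive Youden indices $\tilde J_j$. The identified set $\mathcal H$ consists of the candidates that can generate all tables under Assumptions 2 and 3. Let $\mathcal H_i$ be its projection on test $i$.

At prevalence $p$, the true and candidate positivity rates of test $j$ are
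$$f_j(p)=1-\theta_0^j+J_jp,\qquad g_j(p)=1-\vartheta_0^j+\tilde J_jp .$$
The map $g_j^{-1}$ is the prevalence correction of Rogan and Gladen (1978).

**Proposition 1.** *A candidate belongs to $\mathcal H$ if and only if, for every study $e=(j,k)$,*
$$g_j^{-1}(p_{ej})=g_k^{-1}(p_{ek})=:\rho_e\in(0,1)\tag{1}$$
*and $L_e\le P_e(t_j=1,t_k=1)\le U_e$, where*
$$\begin{aligned}
L_e&=\rho_e\max(0,\vartheta_1^j+\vartheta_1^k-1)+(1-\rho_e)\max(0,1-\vartheta_0^j-\vartheta_0^k),\\
U_e&=\rho_e\min(\vartheta_1^j,\vartheta_1^k)+(1-\rho_e)\min(1-\vartheta_0^j,1-\vartheta_0^k).
\end{aligned}\tag{2}$$

For one study this restates Proposition 1 of Obradović (2024). Equation (1) gives the line, and (2) gives the ends of the segment.

Although (1) is nonlinear in $\vartheta$, a change of coordinates makes it exactly linear. Define the affine function
$$x_j(p)=g_j^{-1}(f_j(p))-p=\frac{f_j(p)-g_j(p)}{\tilde J_j}.$$
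It is the bias of the prevalence estimate from test $j$ when the candidate is used in place of the truth. For affine $h$, let $\|h\|=\max(|h(0)|,|h(1)|)$. Then
$$\big(x_j(0),x_j(1)\big)=\frac{(\vartheta_0^j-\theta_0^j,\ \theta_1^j-\vartheta_1^j)}{\tilde J_j},\qquad \|\vartheta^j-\theta^j\|_\infty=\tilde J_j\|x_j\|.\tag{3}$$

Let $X$ be the $2n$-dimensional space of lists $x=(x_0,\dots,x_n)$ of affine functions with $x_0=0$. For $e=(j,k)$, put $\Delta_ex=x_k-x_j$. Define
$$K=\{x\in X:\Delta_ex(\pi_e)=0\text{ for all }e\in E\},\qquad K_i=\{x_i:x\in K\}.$$

**Lemma 1.** *Under Assumptions 2 and 3, every $\vartheta\in\mathcal H$ gives some $x\in K$. If Assumption 4 also holds, every sufficiently small $x\in K$ comes from some $\vartheta\in\mathcal H$.*

### 2.3 Which Tests Are Point Identified

Let $B(\pi)$ be the $M\times2n$ matrix of the equations defining $K$, in the coordinates $x_j(0),x_j(1)$. Call $\pi$ *generic* if every minor of $B$ that is not the zero polynomial is nonzero at $\pi$. Almost every $\pi$ is generic.

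**Definition 1.** A set $W\subseteq V$ is *braced* if the studies with both tests in $W$ contain two edge-disjoint spanning trees of $W$. Singletons are braced. A test is *anchored* if it belongs to a braced set containing the reference.

The anchored tests themselves form a braced set (Lemma 2), which I call the *core*.

**Theorem 1.** *Suppose that Assumptions 2–4 hold and $\pi$ is generic. For $i\ge1$, let $a_i\in\{0,1,2\}$ be the least number of additional studies of test $i$ against the reference that would make it anchored. Then $\dim K_i=a_i$, and:*

1. *if $a_i=0$, then $\mathcal H_i=\{\theta^i\}$;*
2. *if $a_i=1$, then $\mathcal H_i$ lies on a line and contains a segment around $\theta^i$;*
3. *if $a_i=2$, then $\mathcal H_i$ contains a neighborhood of $\theta^i$.*

*In particular, all tests are point identified if and only if $G$ has two edge-disjoint spanning trees.*

**Remark 1.** Identifying all $n$ unknown tests generically takes $2n$ studies, suitably arranged. Every 4-edge-connected graph has two edge-disjoint spanning trees (Tutte 1961, Nash-Williams 1961). Hence it suffices that the network stay connected after removal of any three studies.

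**Remark 2.** A test need never be compared with the reference. If it is compared with two anchored tests, attaching one study to each tree shows that it is anchored.

### 2.4 Invalid Studies

**Definition 2.** The *redundancy* $d_i$ of test $i\ge 1$ is the least number of studies whose removal leaves it unanchored.

Suppose that the tables of at most $b$ unknown studies are replaced by arbitrary ones. Let $\mathcal H^{(b)}$ be the set of candidates that satisfy Proposition 1 in all but at most $b$ studies. It contains $\theta$. The minimum-distance argument of Hamming (1950) gives the following.

**Proposition 2.** *Suppose that Assumptions 2–4 hold before the replacement and $\pi$ is generic. The projection of $\mathcal H^{(b)}$ on test $i$ equals $\{\theta^i\}$ for every replacement if and only if $d_i>2b$.*

### 2.5 Imperfect Knowledge of the Reference

Part of Theorem 1 requires no knowledge of $(s_1,s_0)$.

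**Corollary 1.** *Suppose that Assumptions 2 and 3 hold, except that $(s_1,s_0)$ is unknown, and that $\pi$ is generic. For every anchored test $i$, the affine map $\varphi_i=f_i\circ f_0^{-1}$ is point identified. Its slope is $J_i/J_0$, and*
$$\theta_1^i=\varphi_i(s_1),\qquad 1-\theta_0^i=\varphi_i(1-s_0).$$

The core can therefore be ranked by Youden index even when the reference performance is unknown. If only $s_0$ is known, as when an RT-PCR reference is taken to be perfectly specific, every specificity in the core is still point identified.

## 3 Prevalence in Screened Populations

Consider a further population $Q$, screened with test $i$ alone, whose prevalence is $\pi_Q\in(0,1)$.

**Proposition 3.** *Suppose that Assumptions 2–4 hold and test $i$ has performance $\theta^i$ in $Q$. Then $\pi_Q$ is point identified if and only if $h(\pi_Q)=0$ for every $h\in K_i$.*

In the three cases of Theorem 1, prevalence is thus point identified in every screened population, at no more than one value of $\pi_Q$, and in none, respectively. With a single study $e$, the exceptional value is $\pi_e$, as Obradović (2024) observes. In a network it can be a prevalence at which no study was conducted. Section 5 gives an example.

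## 4 Estimation and Inference

Define the *amplification factor* of test $i$ by
$$A_i(\pi)=\sup\{\|x_i\|:\ x\in X,\ |\Delta_ex(\pi_e)|\le1\text{ for all }e\in E\}.\tag{4}$$
It can be computed by linear programming, and it is finite exactly when $K_i=\{0\}$.

### 4.1 Confidence Sets

Suppose that a constant $\iota>0$ with $J_j>\iota$ for all $j$ is known. Allow the sensitivity and specificity of test $j$ in each study to differ from $\theta^j$ by at most a known $\delta\ge0$. Set
$$\eta=\sqrt{\frac{\log(14M/\alpha)}{2N}}+2\delta .$$
Let $C_N$ be the set of candidates with all $\tilde J_j\ge\iota$ that satisfy Proposition 1 for some tables, each within total variation distance $\eta$ of the corresponding empirical table.

**Theorem 2.** *Suppose that Assumptions 1 and 3 hold, Assumption 2 holds up to $\delta$, and all $J_j>\iota$.*

1. *With probability at least $1-\alpha$, the set $C_N$ contains $\theta$, and every $\vartheta\in C_N$ satisfies*
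$$\|\vartheta^i-\theta^i\|_\infty\le 4\eta A_i(\pi)/\iota\quad\text{for all }i\ge1 .$$
2. *Suppose also that $\delta=0$, Assumption 4 holds, $A_i(\pi)<\infty$, and $\alpha\le1/4$. Let $\varepsilon$ be the smallest cell probability in the true tables. Take any confidence set for $\theta^i$ with coverage at least $1-\alpha$ whenever Assumptions 1–3 hold and all Youden indices exceed $\iota$. For all large $N$, with probability at least $1/4$ its diameter in $\|\cdot\|_\infty$ is at least*
$$\frac{\iota}{4}\sqrt{\frac{\varepsilon}{M}}\;\frac{A_i(\pi)}{\sqrt N}.$$

Coverage in part 1 does not require genericity or point identification. When $\delta=0$, the two parts match up to constants that depend only on $\alpha$, $\iota$, $M$ and $\varepsilon$. The constants are conservative, but they show that no procedure avoids the factor $A_i$.

### 4.2 How Often Identification Is Weak

Investigators choose which tests to compare, but have limited control over prevalence. I therefore fix $G$ and treat $\pi$ as random.

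For a partition $\mathcal P$ of the core, let $\operatorname{cr}(\mathcal P)$ count the studies within the core that join different blocks. Define
$$\kappa(\mathcal P)=\operatorname{cr}(\mathcal P)-2(|\mathcal P|-1).$$

**Theorem 3.** *Let test $i\ge1$ be anchored. Suppose that $\pi$ has a bounded density on $(0,1)^E$ that is bounded away from zero on $I^E$, for some open interval $I\subseteq(0,1)$. There are constants $c,C>0$ such that, for all large $T$,*
$$c\,T^{-d_i}\ \le\ \Pr\big(A_i(\pi)>T\big)\ \le\ C\,T^{-d_i}(\log T)^{n-1}.$$
*Consequently, for $q>0$, the moment $\mathbb E[A_i^q]$ is finite if and only if $q<d_i$. Moreover,*
$$d_i=1+\min\{\kappa(\mathcal P):\mathcal P\text{ is a partition of the core separating }i\text{ from }0\}.\tag{5}$$

**Remark 3.** The moment condition resembles the result of Kinal (1980), in which two-stage least squares has moments up to the degree of overidentification. Here the overall count $M-2n$ is not the relevant quantity. An anchored test that appears in only two studies has $d_i=1$, however large the rest of the network is.

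**Example 1.** Compare every pair of tests once. With four tests, each unknown test has $d_i=1$. It is generically identified, but $A_i$ has infinite mean. With five tests, partitions into $2,3,4,5$ blocks are crossed by at least $4,7,9,10$ studies, so (5) gives $d_i=3$. Then $A_i$ has finite variance, and any one study may be invalid.

## 5 Numerical Illustration

The following population values are constructed. The reference has performance $(0.9,0.9)$, and each pair among four tests is compared once.

| Study $(j,k)$ | $(0,1)$ | $(0,2)$ | $(0,3)$ | $(1,2)$ | $(1,3)$ | $(2,3)$ |
|---|---|---|---|---|---|---|
| $p_{ej}$ | 0.18 | 0.34 | 0.50 | 0.50 | 0.35 | 0.34 |
| $p_{ek}$ | 0.125 | 0.41 | 0.50 | 0.62 | 0.41 | 0.23 |

Let $P_{03}(t_0=1,t_3=1)=0.45$. Study $(0,3)$ is then Example 1 of Obradović (2024). On its own, it places $\theta^3$ on the segment from $(0.8,0.8)$ to $(1,1)$, so test 3 could be better or worse than the reference.

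The reference identifies $\pi_{01}=0.1$, $\pi_{02}=0.3$ and $\pi_{03}=0.5$. With $\beta_j=1/J_j$, equation (1) for the other three studies reads
$$\begin{aligned}
0.1+0.375\beta_1&=0.3+0.21\beta_2,\\
0.1+0.225\beta_1&=0.5-0.09\beta_3,\\
0.3-0.07\beta_2&=0.5-0.27\beta_3.
\end{aligned}$$
The unique solution is $\beta=(4/3,\,10/7,\,10/9)$. It gives $(\pi_{12},\pi_{13},\pi_{23})=(0.6,0.4,0.2)$ and
$$\theta^1=(0.80,0.95),\qquad\theta^2=(0.90,0.80),\qquad\theta^3=(0.95,0.95).$$
Test 3 is therefore better than the reference in both dimensions. The evidence comes from two initially unknown tests, both with a lower Youden index than the reference.

If study $(0,3)$ is removed, $K_3$ is spanned by $p\mapsto p-19/70$. Under Assumption 4, test 3 then point identifies prevalence only in populations with $\pi_Q=19/70$.

Distinct prevalences alone do not guarantee identification. In this design $K\neq\{0\}$ exactly when
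$$(\pi_{12}-\pi_{01})(\pi_{23}-\pi_{02})(\pi_{13}-\pi_{03})=(\pi_{12}-\pi_{02})(\pi_{23}-\pi_{03})(\pi_{13}-\pi_{01}).$$
This holds if the same six prevalences are assigned to the columns of the table in the order $0.1,0.2,0.3,0.4,0.5,0.6$.

## 6 Concluding Remarks

When performance is stable across populations, a network of pairwise studies can identify true performance from one imperfect reference of known accuracy, whatever the dependence between errors. Two edge-disjoint spanning trees give generic identification. Redundancy beyond them determines both tolerance of invalid studies and the frequency of weak identification. This gives a design criterion: new comparisons should raise the redundancy of the tests of interest.

The results concern a fixed network of two-test studies. I have not determined the exact power of the logarithm in Theorem 3, or how its constants grow with the network. Studies of three or more tests give several equations with a shared prevalence and are not covered.

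## Appendix A. Auxiliary Result

The definitions of $K$ and of genericity make sense for any $\pi\in\mathbb R^E$. At a generic $\pi$, every submatrix of $B$ has its largest possible rank. The restriction of a generic vector to a subset of the studies is again generic.

**Lemma 2.** *Let $\pi\in\mathbb R^E$ be generic, and let $W^*=\{j:K_j=\{0\}\}$. Then $W^*$ is the largest braced set containing $0$. In particular, $K_i=\{0\}$ if and only if $i$ is anchored.*

*Proof.* The first two steps are the standard argument for the rank criterion (Whiteley 1988).

*Step 1: a braced set $W\ni0$ lies in $W^*$.* Let $F_0,F_1$ be its two trees. Setting $\pi_e=0$ on $F_0$ and $\pi_e=1$ on $F_1$ forces $x_j(0)=x_j(1)=0$ on $W$. Thus the minor with rows $F_0\cup F_1$ and the columns of $W\setminus\{0\}$ is not the zero polynomial. It is nonzero at the generic $\pi$, so every $x\in K$ vanishes on $W$.

*Step 2: if the studies within $W\ni0$ force $x=0$ on $W$, then $W$ is braced.* Some $2(|W|-1)$ of these studies give a nonzero minor. Take its Laplace expansion along the columns $x_j(0)$. A nonzero term divides the rows into two sets, each with a nonsingular reduced incidence matrix. These sets are disjoint spanning trees of $W$.

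*Step 3: $W^*$ satisfies the premise of Step 2.* Fix $i\in W^*\setminus\{0\}$, and let $\ell$ be either of the functionals $x_i(0)$ and $x_i(1)$. It vanishes on $K$, so it lies in the span of the rows of $B$. Choose a minimal set $F$ of rows whose span contains $\ell$.

For $e\in F$, minimality implies that row $e$ is in the span of $\ell$ and the rows $F\setminus\{e\}$. The rank of $\ell$ together with $F$ is one plus the rank of a submatrix of $B$, so it is maximal at $\pi$. Changing $\pi_e$ cannot raise it. Hence row $e$ remains in that same span for every value of $\pi_e$.

It follows that $\Delta_ex$ is the zero function for all $x\in K$. The two tests of $e$ are therefore both in $W^*$ or both outside it.

Now let $x$ solve the equations of the studies within $W^*$, and reset $x_j=0$ outside $W^*$. The result satisfies every equation in $F$, so $\ell(x)=0$. ∎

## Appendix B. Proofs

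### Proof of Proposition 1

A prevalence $\rho_e$ reproduces both margins of the table exactly when (1) holds. Given $y$, the probability that both tests are positive can take any value between its Fréchet bounds, and no other. The choices for the two values of $y$ are separate, so the unconditional probability ranges over $[L_e,U_e]$. A table is determined by its margins and this cell. Finally, different studies share no parameter other than $\vartheta$. ∎

### Proof of Lemma 1

Since $p_{ej}=f_j(\pi_e)$, the equality in (1) says that $\pi_e+x_j(\pi_e)=\pi_e+x_k(\pi_e)$. This proves the first statement.

For small $x\in K$, set $g_j=f_j\circ(\mathrm{id}+x_j)^{-1}$. The resulting $\vartheta$ depends continuously on $x$, equals $\theta$ at $x=0$, and has $\vartheta^0=\theta^0$. By Assumption 4 it is a candidate when $x$ is small. It satisfies (1) with $\rho_e=\pi_e+x_j(\pi_e)\in(0,1)$.

At the truth, for a value of $y$ with four positive cells, the conditional probability of two positive results lies strictly between its Fréchet bounds. As $\pi_e\in(0,1)$, it follows that
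$$L_e<P_e(t_j=1,t_k=1)<U_e.\tag{B.1}$$
These inequalities persist for small $x$ by continuity. ∎

### Proof of Theorem 1

The dimension of $K_i$ is $\dim K-\dim\{x\in K:x_i=0\}$. It is determined by ranks of submatrices of $B$, so it is the same for all generic $\pi$.

Adding a study $(0,i)$ at prevalence $p$ replaces $K_i$ by $\{h\in K_i:h(p)=0\}$. For all but at most one $p$, this lowers a positive dimension by exactly one. Almost every prevalence vector of the enlarged network is generic. Lemma 2 therefore gives $\dim K_i=a_i$.

By Lemma 1 and (3), every $\vartheta^i\in\mathcal H_i$ has $(\vartheta_0^i-\theta_0^i,\theta_1^i-\vartheta_1^i)$ in the subspace $\{(h(0),h(1)):h\in K_i\}$. Conversely, small elements of $K$ project onto a neighborhood of zero in $K_i$, and $x_i\mapsto\vartheta^i$ is a homeomorphism near zero. Lemma 1 then yields the three cases. All tests are anchored exactly when $V$ is braced, by Lemma 2. ∎

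### Proof of Proposition 2

Let $d_i>2b$ and $\vartheta\in\mathcal H^{(b)}$. Remove the replaced studies and those that $\vartheta$ fails to fit. At most $2b$ studies are removed, so $i$ remains anchored. Theorem 1 gives $\vartheta^i=\theta^i$.

Let $d_i\le2b$. Choose sets $D_1,D_2$, each of size at most $b$, whose joint removal leaves $i$ unanchored. By Theorem 1, some candidate with $\vartheta^i\ne\theta^i$ fits all remaining studies. Replace the tables in $D_1$ by tables generated from $\vartheta$. Then $\vartheta$ can fail only in $D_2$, so $\vartheta\in\mathcal H^{(b)}$. ∎

### Proof of Corollary 1

Take a candidate that fits the data, now allowing $\vartheta^0\ne\theta^0$, and define $x_j$ as before. The list $(x_j-x_0)_j$ lies in $K$, so $x_i=x_0$ by Lemma 2. Thus $g_i^{-1}\circ f_i=g_0^{-1}\circ f_0$, or equivalently $g_i\circ g_0^{-1}=f_i\circ f_0^{-1}$. The formulas follow by evaluating $f_i=\varphi_i\circ f_0$ at $1$ and $0$. ∎

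### Proof of Proposition 3

A candidate attributes the positivity rate $f_i(\pi_Q)$ to the prevalence $\pi_Q+x_i(\pi_Q)$. If all elements of $K_i$ vanish at $\pi_Q$, this equals $\pi_Q$ throughout $\mathcal H$. Otherwise Lemma 1 provides an element of $\mathcal H$ giving a different value in $(0,1)$. ∎

### Proof of Theorem 2

*Part 1.* A table has 14 nontrivial events. By Hoeffding's inequality and a union bound, with probability at least $1-\alpha$ every empirical table is within $\eta-2\delta$ of the true table. Work on this event.

Given $y$, the performance $\theta^j$ can be restored by changing $t_j$ with probability at most $\delta$. So each true table is within $2\delta$ of one generated by $\theta$ at prevalence $\pi_e$. The latter is within $\eta$ of the empirical table, and hence $\theta\in C_N$.

Take $\vartheta\in C_N$, with fitted prevalences $\rho_e$. For either test $j$ of study $e$, we have $|g_j(\rho_e)-f_j(\pi_e)|\le2\eta$. Therefore
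$$|\rho_e-\pi_e-x_j(\pi_e)|\le2\eta/\iota .$$
Comparing the two tests gives $|\Delta_ex(\pi_e)|\le4\eta/\iota$. The bound follows from (4), (3) and $\tilde J_i\le1$.

*Part 2.* Assumptions 3 and 4 give $\varepsilon>0$. The supremum in (4) is the largest of four finite linear programs, so some $x$ attains it. Put $\tau=\frac14\sqrt{\varepsilon/(MN)}$, and let $\vartheta$ correspond to $\tau x$. For large $N$ it is a candidate with all $\tilde J_j>\iota$.

In study $e=(j,k)$, set $\rho_e=\pi_e+\tau x_j(\pi_e)$. Then
$$g_j(\rho_e)=p_{ej},\qquad g_k(\rho_e)=p_{ek}-\tilde J_k\tau\,\Delta_ex(\pi_e).$$
Obtain a table $\tilde P_e$ with these margins by moving mass at most $\tau$ between the cells $(0,0)$ and $(0,1)$ of $P_e$. By (B.1) and Proposition 1, the candidate $\vartheta$ generates the tables $\tilde P_e$ when $N$ is large.

The Kullback–Leibler divergence of $\tilde P_e$ from $P_e$ is at most the $\chi^2$ divergence, which is at most $2\tau^2/\varepsilon$. For the full sample it is therefore at most $2MN\tau^2/\varepsilon=1/8$. By Pinsker's inequality, the two sampling distributions are within $1/4$ in total variation.

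Under the truth, the confidence set thus contains $\theta^i$ with probability at least $3/4$, and $\vartheta^i$ with probability at least $1/2$. It contains both with probability at least $1/4$. By (3), their distance is at least $\iota\tau A_i(\pi)$. ∎

### Proof of Theorem 3

Write $d=d_i$, and let $d'$ be the right side of (5). I show that $d'\ge d$, that the upper bound holds with exponent $d'$, and that the lower bound holds with exponent $d$. Together these force $d'=d$. The moment statement then follows by integrating the tail.

By the assumptions on the density, it suffices to work with Lebesgue measure $\lambda$, on $(0,1)^E$ for the upper bound and on $I^E$ for the lower bound.

For Claims 1–3, discard all tests and studies outside the core. This cannot decrease $A_i$ or increase $n$. It leaves $d$ unchanged, because a braced set containing $0$ in any subgraph of $G$ lies in the core. Constants $C$ below depend only on $G$.

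**Claim 1.** *Every partition has $\kappa(\mathcal P)\ge0$, and $d'\ge d$.*

*Proof.* Fix a generic $\pi$, so that $K=\{0\}$. The lists $x\in X$ that are constant on each block form a space $X_{\mathcal P}$ of dimension $2(|\mathcal P|-1)$. Rows of studies within blocks vanish on this space, so the crossing rows span its dual. Choose a basis among them. This leaves $\kappa(\mathcal P)\ge0$ further crossing rows.

If $\mathcal P$ separates $i$ from $0$, the functional $x_i(0)$ is nonzero on $X_{\mathcal P}$. Hence it is nonzero at some element $x$ of the dual basis. This $x$ satisfies every equation except one basis row and possibly the $\kappa(\mathcal P)$ further rows. By Lemma 2, removing those $\kappa(\mathcal P)+1$ studies leaves $i$ unanchored. ∎

Let $R(x)=\max_j\|x_j\|$. Let $Z_T$ be the set of $z\in X$ with integer coordinates $z_j(0),z_j(1)$ and $\|z_i\|\ge T/4$. Put $w_e(z)=\min(1,8/\|\Delta_ez\|)$, interpreted as $1$ when $\Delta_ez=0$.

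**Claim 2.** *For $T\ge4$,*
$$\lambda(A_i>T)\le4\sum_{z\in Z_T}\frac1{R(z)}\prod_{e\in E}w_e(z).\tag{B.2}$$

*Proof.* Say that $z$ *fits* $\pi$ if $|\Delta_ez(\pi_e)|\le2$ for all $e$.

Suppose that $A_i(\pi)>T$. Choose $x$ feasible in (4) with $\|x_i\|>T$, and put $R=R(x)>T$. For each integer $m\in[R/2,R]$, round the coordinates of $(m/R)x$ to the nearest integers, obtaining $z$. Rounding changes each affine function by at most $1/2$ on $[0,1]$. Thus $z$ fits $\pi$ and $\|z_i\|\ge T/2-1/2\ge T/4$. Also $R(z)=m$, so different $m$ give different $z$. There are at least $R/4$ such integers, and therefore
$$\sum_{z\in Z_T}\frac{\mathbb 1\{z\text{ fits }\pi\}}{R(z)}\ge\frac14 .$$

It remains to integrate over $\pi$. Let $h$ be affine with $\|h\|>8$. If $|h|\le2$ somewhere on $[0,1]$, then its slope is at least $\|h\|/2$ in absolute value. The set on which $|h|\le2$ then has length at most $8/\|h\|$. Hence $\lambda(z\text{ fits }\pi)\le\prod_ew_e(z)$. ∎

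**Claim 3.** *The sum in (B.2) is at most $CT^{-d'}(\log T)^{n-1}$.*

*Proof.* For $z\in Z_T$ and an integer $u\ge0$, link any two tests $j,k$ with $\|z_j-z_k\|<2^u$. Let $\mathcal P_u$ be the resulting partition into connected components. These partitions coarsen as $u$ grows. Let $S\ge1$ be the first $u$ at which only one block remains.

Group the terms of the sum by the sequence $(\mathcal P_0,\dots,\mathcal P_{S-1})$. Sums over $u$ below run over $0\le u<S$. For a fixed sequence, four bounds apply.

(a) *The product.* Suppose that study $e$ crosses exactly $\nu_e$ of the partitions. If $\nu_e\ge1$, it crosses $\mathcal P_{\nu_e-1}$, so $\|\Delta_ez\|\ge2^{\nu_e-1}$. In all cases $w_e(z)\le16\cdot2^{-\nu_e}$. Hence
$$\prod_ew_e(z)\le16^M\,2^{-\sum_u\operatorname{cr}(\mathcal P_u)}.$$

(b) *The weight.* Since $\mathcal P_{S-1}$ has at least two blocks, some pair has $\|z_j-z_k\|\ge2^{S-1}$. Thus $1/R(z)\le4\cdot2^{-S}$.

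(c) *The number of terms.* For $j\ge1$, let $u_j\le S$ be the first $u$ at which $j$ is not the smallest index in its block. At that stage $z_j$ is within $n2^{u_j}$ of $z_k$, where $k<j$ is the smallest index in the block. Choosing $z_1,\dots,z_n$ in order leaves at most $9n^24^{u_j}$ choices for $z_j$. Each block other than that of $0$ has one smallest index, so $\sum_ju_j=\sum_u(|\mathcal P_u|-1)$. The group therefore has at most
$$(9n^2)^n\,2^{2\sum_u(|\mathcal P_u|-1)}$$
terms.

(d) *Separation.* Let $U$ be the least integer $u\ge0$ with $n2^u>T/4$. For $u<U$, tests $0$ and $i$ are in different blocks, since otherwise $\|z_i\|<n2^u\le T/4$. Thus $S\ge U$. By Claim 1 and the definition of $d'$, we have $\sum_u\kappa(\mathcal P_u)\ge(d'-1)U$.

Combining (a)–(d), each group contributes at most
$$C\,2^{-S}\,2^{-\sum_u\kappa(\mathcal P_u)}\le C\,2^{-S}\,2^{-(d'-1)U}.$$

A sequence of length $S$ consists of at most $n$ distinct partitions, with durations adding to $S$. There are at most $CS^{n-1}$ such sequences. The whole sum is therefore at most
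$$C\,2^{-(d'-1)U}\sum_{S\ge U}S^{n-1}2^{-S}\le C\,(U+1)^{n-1}2^{-d'U}.$$
Finally, $T/(4n)<2^U\le T$, which gives the claim. ∎

**Claim 4.** *In the original network, $\lambda(\{A_i>T\}\cap I^E)\ge cT^{-d}$ for all large $T$.*

*Proof.* Choose a set $D$ of $d$ studies whose removal leaves $i$ unanchored, and let $F=E\setminus D$. Write $K^F(\pi)$ for the solution space of the equations in $F$.

Fix a generic $\pi^\circ\in\mathbb R^E$. By Lemma 2, there is $x^\circ\in K^F(\pi^\circ)$ with $x_i^\circ\ne0$. For each $e\in D$, the function $\Delta_ex^\circ$ is nonzero. Otherwise $x^\circ$ would also satisfy equation $e$, and removing $D\setminus\{e\}$ would already leave $i$ unanchored.

The roots of these functions need not lie in $I$, so I move them there by a projective transformation. Choose a real $v$ that differs from all $\pi_e^\circ$, $e\in F$, and is not a root of any $\Delta_ex^\circ$, $e\in D$. Fix $\mu\in I$ and $\gamma>0$. For an affine function $h$ with slope $h'$, define
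$$\psi(p)=\mu+\frac{\gamma}{p-v},\qquad (\Psi h)(p)=h(v)(p-\mu)+\gamma h'.$$
The map $\Psi$ is a linear bijection of the affine functions, and
$$(\Psi h)(\psi(p))=\frac{\gamma\,h(p)}{p-v}.$$

Put $\pi_e^*=\psi(\pi_e^\circ)$ for $e\in F$. Applied to each component, $\Psi$ maps $K^F(\pi^\circ)$ onto $K^F(\pi^*)$. In particular, the rows $F$ have maximal rank at $\pi^*$.

Let $x^*=\Psi x^\circ$, so that $x_i^*\ne0$. For $e\in D$ and $h=\Delta_ex^\circ$, the function $\Delta_ex^*$ has slope $h(v)\ne0$ and root $\mu-\gamma h'/h(v)$. Fix $\gamma$ small enough that these roots and all $\pi_e^*$ lie in $I$.

Maximal rank persists near $\pi^*$. Hence the orthogonal projection $x(\pi)$ of $x^*$ on $K^F(\pi)$ is continuous there. We can choose a cube $\mathcal N\subset I^F$ around $\pi^*$, and constants $c_1,c_2>0$, such that throughout $\mathcal N$:

- $\|x_i(\pi)\|\ge c_1$;
- each $\Delta_ex(\pi)$, $e\in D$, has a nonzero slope of absolute value at most $c_2$, and its root lies in a fixed compact subset of $I$.

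Suppose that $(\pi_e)_{e\in F}\in\mathcal N$, and that each $\pi_e$ with $e\in D$ is within $c_1/(2c_2T)$ of the corresponding root. Then $(2T/c_1)\,x(\pi)$ is feasible in (4), so $A_i(\pi)\ge2T$. For large $T$ this event lies in $I^E$. By Fubini's theorem its measure is $\lambda(\mathcal N)\,(c_1/(c_2T))^d$. ∎

Claims 1–4 prove the theorem. ∎
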